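\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cR}{\mathcal R}
\numberwithin{equation}{section}

\title{A Difference-of-Squares Proof of Covariance-Rank Rounding\\ for Matroid Edge Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In matroid edge coverage, one chooses a basis of vertices that touches as much edge weight as possible. Rezazadeh proved that a point of a semidefinite lift, with objective $U$ and covariance rank $d\ge1$, can be rounded to a basis of value at least $(3/4+1/(4d))U$. We give a simpler proof. Each edge supplies two vectors, the difference and the sum of the covariance vectors at its ends. The average rounding loss splits exactly into a term built from the differences, minus a nonnegative term built from the sums. Discarding the second term gives the theorem. The argument needs neither the classical $3/4$ inequality nor an estimate of a largest eigenvalue. The same lemma, applied to rescaled vectors, gives the effective-rank refinement. The algorithm, its running time, and all constants are unchanged.
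\end{abstract}

\section{Introduction and scope}
A weighted graph and a matroid share a vertex set, and the task is to find a basis that covers the most edge weight. The semidefinite lift of this problem has a vector $x$ of selection values and a matrix $Y$ of pair values. Each fractional vertex determines two further points of the base polytope, one with that vertex forced in and one with it forced out. Rezazadeh's algorithm~\cite{Rez26} rounds the best of these points and $x$.

The question is how much of the lifted objective $U$ this procedure can lose. The known analysis starts from the classical $3/4$ guarantee and estimates the gain from conditioning. We instead bound the loss from $U$ directly.

\subsection{The guarantee and the cancellation behind it}
Let $d=\rank(Y-xx^\top)\ge1$. The main theorem of~\cite{Rez26} says that the loss is at most $\frac14(1-\frac1d)U$. We form two positive semidefinite $d\times d$ matrices, $N$ from differences along edges and $P$ from sums. If the conditioned vertex is drawn in proportion to weighted degree times variance, the expected loss is exactly
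\[
 \frac14\cdot
 \frac{\bigl[(\tr N)^2-\tr(N^2)\bigr]-\bigl[(\tr P)^2-\tr(P^2)\bigr]}{\tr N+\tr P}.
\]
The second bracket is nonnegative, the first is at most $(1-1/d)(\tr N)^2$, and $\tr N\le U$. These three observations prove the bound.

\subsection{Relation to established methods}
The theorem, the algorithm, and the matching examples are due to Rezazadeh~\cite{Rez26}, whose proof is the only earlier one we know. We keep its conditioning calculation, reproved in Lemma~\ref{lem:cond}, and its plan of averaging over the conditioned vertex.

What changes is the estimate of that average. In~\cite[Section~4]{Rez26}, the covariance vectors are normalized on an active set, and the average contains a mixed trace $\tr(AD)$. This trace is bounded through a normalized largest eigenvalue $\ell$, which is compared with an effective-rank parameter $\beta$ by $\ell^2\le\beta\le\ell$. Two edge inequalities, one of them proved by cases, are then combined with multipliers that eliminate $\ell$. The rank bound is deduced from the bound in terms of $\beta$.

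Here the mixed traces in the average cancel. The parameter $\ell$, its comparison with $\beta$, the multipliers, and the $3/4$ edge inequality are not needed for either bound. The rank bound also needs no normalization, no active set, and no $\beta$. One edge inequality remains, and it is the expansion of a squared distance. Its rescaled form in Section~\ref{sec:effective} is equivalent to the second inequality of~\cite[Lemma~4.2]{Rez26}.

The tools are established ones. The lift is that of Lov\'asz and Schrijver~\cite{LS91}, and the final rounding comes from~\cite{AS04,CCPV11,CVZ09}. Rounding by conditioning is developed in~\cite{BRS11,RT12}. Guruswami and Sinop~\cite{GS13} analyze it through projections and column selection. Sampling a vector by its squared length is due to Frieze, Kannan, and Vempala~\cite{FKV04}. When $P=0$, the identity above is the one-step trace formula for randomly pivoted Cholesky used by Chen, Epperly, Tropp, and Webber~\cite{CETW25}. Inequality~\eqref{eq:cs} amounts to a trace version of the monotonicity of their map $X\mapsto X-X^2/\tr X$.

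Sections~\ref{sec:defs} and~\ref{sec:round} fix the setting and state the standard rounding step. Section~\ref{sec:main} contains the new proof. Section~\ref{sec:gap} briefly verifies sharpness and is not used in that proof.

\section{Definitions and the lifted problem}\label{sec:defs}
We use the problem and relaxation of~\cite{Rez26}. Only a few consequences of the constraints will matter.

\subsection{Bases and coverage}
Let $M$ be a matroid on a set $V$ of size $n$, given by an independence oracle. Its base polytope $B(M)$ is the convex hull of the indicator vectors $\one_S$ of its bases. Let $(V,H)$ be a simple graph with edge weights $w_{ij}\ge0$. The weight of the edges meeting $S$ is denoted by $f(S)$, and $\OPT$ is its maximum over independent sets. We have $f(S)=F(\one_S)$ for
\[
 F(z)=\sum_{ij\in H}w_{ij}(z_i+z_j-z_iz_j).
\]

\subsection{The lift and its covariance vectors}
The lift $\cR(M)$ consists of the pairs $(x,Y)$, with $x\in B(M)$ and $Y$ symmetric, such that for every $v\in V$,
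\begin{equation}\label{eq:lift}
 \begin{pmatrix}1&x^\top\\x&Y\end{pmatrix}\succeq0,\qquad
 Y_{vv}=x_v,\qquad
 Y_{\cdot v}\in x_vB(M),\qquad
 x-Y_{\cdot v}\in(1-x_v)B(M).
\end{equation}
The objective of such a pair is
\[
 U=\sum_{ij\in H}w_{ij}(x_i+x_j-Y_{ij}).
\]

The Schur complement $C=Y-xx^\top$ is positive semidefinite. With $d=\rank C$, choose vectors $c_v\in\R^d$ such that $C_{ij}=c_i^\top c_j$. Their lengths are $\sigma_v=|c_v|=\sqrt{x_v(1-x_v)}$. The third constraint in~\eqref{eq:lift} gives $Y_{ij}\ge0$, so
\begin{equation}\label{eq:edge}
 |c_i-c_j|^2=x_i+x_j-2Y_{ij}-(x_i-x_j)^2\le x_i+x_j-Y_{ij}.
\end{equation}
In particular, every edge contributes a nonnegative amount to $U$.

For a symmetric matrix $X$, let $\|X\|=\sqrt{\tr(X^2)}$ be its Frobenius norm. If $X\succeq0$ has rank at most $k$, where $k\ge1$, then
\begin{equation}\label{eq:norm}
 (\tr X)^2/k\le\|X\|^2\le(\tr X)^2.
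\end{equation}
This is the usual comparison between the sum of $k$ nonnegative numbers and the sum of their squares.

\section{Rounding a point of the base polytope}\label{sec:round}
It suffices to find a point of $B(M)$ at which $F$ is large, because of the following standard fact~\cite{CCPV11,CVZ09}.

\begin{lemma}[Exchange rounding]\label{lem:round}
For every $z\in B(M)$, some basis $S$ has $f(S)\ge F(z)$. When $z$ and the weights are rational, such a basis can be computed in deterministic polynomial time.
\end{lemma}

Appendix~\ref{app:round} gives the usual argument. This step is the same as in~\cite{Rez26}, and we claim no simplification of it.

\section{The covariance-rank theorem}\label{sec:main}
We state the theorem and the algorithm first. Two lemmas then give the proof. One expresses the loss through a projection, and the other averages that projection.

\begin{theorem}[{Rezazadeh~\cite[Theorem~4.1]{Rez26}}]\label{thm:main}
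Let $(x,Y)\in\cR(M)$ have objective $U$ and covariance rank $d$. When $d=0$, the vector $x$ is the indicator of a basis of value $U$. When $d\ge1$, the algorithm below yields a basis $S$ with
\[
 f(S)\ge\Bigl(\frac34+\frac1{4d}\Bigr)U.
\]
On rational input, the algorithm runs in deterministic polynomial time. Its output also obeys the effective-rank bound of Theorem~\ref{thm:effective}.
\end{theorem}

\subsection{The algorithm}
The candidates are $x$ and, for each $v$ with $0<x_v<1$, the two points
\[
 a^{(v)}=\frac{Y_{\cdot v}}{x_v}=x+\frac{C_{\cdot v}}{x_v},\qquad
 b^{(v)}=\frac{x-Y_{\cdot v}}{1-x_v}=x-\frac{C_{\cdot v}}{1-x_v}.
\]
By~\eqref{eq:lift}, all of them belong to $B(M)$. The algorithm selects a candidate $z^\star$ that maximizes $F$ and rounds it to a basis $S$ by Lemma~\ref{lem:round}. Define the loss
\[
 L=U-F(z^\star),\qquad\text{so that}\qquad f(S)\ge U-L.
\]

\subsection{Conditioning as a projection}
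Conditioning on $v$ removes the direction $c_v$ from the covariance. For a nonzero vector $h$, write $\Pi_h=I-hh^\top/|h|^2$. This projection is unchanged when $h$ is rescaled.

\begin{lemma}\label{lem:cond}
If $h$ is a nonzero multiple of some $c_v$, then
\[
 L\le-\sum_{ij\in H}w_{ij}\,c_i^\top\Pi_hc_j.
\]
\end{lemma}
\begin{proof}
Since $c_v\ne0$, we have $0<x_v<1$. Draw $R=a^{(v)}$ with probability $x_v$ and $R=b^{(v)}$ otherwise. Then $R=x+\xi C_{\cdot v}$ for a scalar $\xi$ with $\E\xi=0$ and $\E\xi^2=1/x_v+1/(1-x_v)=1/|c_v|^2$. Both outcomes are candidates, so
\[
 L\le U-\E F(R)
 =\sum_{ij\in H}w_{ij}\bigl(\E[R_iR_j]-Y_{ij}\bigr)
 =\sum_{ij\in H}w_{ij}\Bigl(\frac{C_{iv}C_{jv}}{|c_v|^2}-C_{ij}\Bigr).
\]
The last parenthesis equals $-c_i^\top\Pi_hc_j$.
\end{proof}

\subsection{The difference of squares}
The next lemma finds a good direction to remove. It concerns arbitrary pairs of vectors.

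\begin{lemma}\label{lem:squares}
Let $(p_e,q_e)$ be a finite list of pairs of vectors in $\R^d$, not all zero. Put
\[
 N=\sum_e(p_e-q_e)(p_e-q_e)^\top,\qquad
 P=\sum_e(p_e+q_e)(p_e+q_e)^\top,
\]
with traces $\nu=\tr N$ and $\tau=\tr P$. Some nonzero vector $h$ among the $p_e$ and $q_e$ satisfies
\begin{equation}\label{eq:squares}
 -4\sum_ep_e^\top\Pi_hq_e\le\frac{\nu^2-\|N\|^2}{\nu+\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Expanding the products gives
\[
 N-P=-2\sum_e(p_eq_e^\top+q_ep_e^\top),\qquad
 N+P=2\sum_e(p_ep_e^\top+q_eq_e^\top).
\]
By the first formula, the left side of~\eqref{eq:squares} is $\tr((N-P)\Pi_h)$. Draw $h$ from the list of all $p_e$ and $q_e$, with probability proportional to squared length. By the second formula, $\E\Pi_h=I-(N+P)/(\nu+\tau)$. Since $\tr(NP)=\tr(PN)$,
\[
 \E\tr\bigl((N-P)\Pi_h\bigr)
 =\nu-\tau-\frac{\|N\|^2-\|P\|^2}{\nu+\tau}
 =\frac{(\nu^2-\|N\|^2)-(\tau^2-\|P\|^2)}{\nu+\tau}.
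\]
Some outcome is at most this mean, and $\tau^2\ge\|P\|^2$ by~\eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d\ge1$. For each edge $e=ij$, take
\[
 p_e=\sqrt{w_{ij}}\,c_i,\qquad q_e=\sqrt{w_{ij}}\,c_j.
\]
If all these vectors vanish, then $L\le U-F(x)=-\sum_ep_e^\top q_e=0$, which suffices. Otherwise, apply the two lemmas. We have $\|N\|^2\ge\nu^2/d$ by~\eqref{eq:norm} and $\nu\le U$ by~\eqref{eq:edge}. Therefore
\[
 4L\le\frac{\nu^2-\|N\|^2}{\nu+\tau}
 \le\Bigl(1-\frac1d\Bigr)\nu
 \le\Bigl(1-\frac1d\Bigr)U.
\]
The stated bound follows from $f(S)\ge U-L$.

If $d=0$, then every $\sigma_v$ vanishes, so $x$ is a vertex of the unit cube. Being a convex combination of basis indicators, it is one of them. Also $Y=xx^\top$, so $U=F(x)$.

On rational input, the at most $2n+1$ candidates have polynomial encoding length. Their values are compared exactly, and Lemma~\ref{lem:round} is called once. The remaining assertion is Theorem~\ref{thm:effective}, proved next.
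\end{proof}

\subsection{Rescaling and effective rank}\label{sec:effective}
The refinement follows by giving the two vectors on each edge equal length. We first recall its parameters from~\cite{Rez26}. Put $t_{ij}=w_{ij}\sigma_i\sigma_j$ and $T=\sum_{ij\in H}t_{ij}$. Let $H'$ be the set of edges with $t_{ij}>0$, and let $J$ be the set of their endpoints. For $v\in J$, put $g_v=c_v/\sigma_v$. When $T>0$, define
\[
 A=\frac12\sum_{ij\in H'}t_{ij}(g_ig_i^\top+g_jg_j^\top),\qquad
 \beta=\frac{\|A\|^2}{T^2},\qquad
 d_{\rm act}=\rank C[J,J].
\]
Note that $\tr A=T$. The expansion of $\|A\|^2$ involves the vectors only through the numbers $g_u^\top g_v=C_{uv}/(\sigma_u\sigma_v)$. Thus $\beta$ is the same for every choice of the $c_v$.

\begin{theorem}[{Rezazadeh~\cite[Theorem~4.5]{Rez26}}]\label{thm:effective}
If $T>0$, the output of the algorithm satisfies
\[
 f(S)\ge\Bigl(\frac34+\frac\beta4\Bigr)U,
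 \qquad\text{where}\qquad
 1\ge\beta\ge\frac1{d_{\rm act}}\ge\frac1d.
\]
\end{theorem}
\begin{proof}
The range of $A$ lies in the span of $\{c_v:v\in J\}$, which has dimension $d_{\rm act}\le d$. Hence~\eqref{eq:norm} gives the bounds on $\beta$.

For $e=ij\in H'$, take $p_e=\sqrt{t_{ij}}\,g_i$ and $q_e=\sqrt{t_{ij}}\,g_j$. Then
\[
 p_e^\top\Pi_hq_e=w_{ij}\,c_i^\top\Pi_hc_j,\qquad
 |p_e-q_e|^2=w_{ij}(2\sigma_i\sigma_j-2C_{ij})\le w_{ij}|c_i-c_j|^2.
\]
Edges outside $H'$ contribute zero to the sum in Lemma~\ref{lem:cond}. The two lemmas and~\eqref{eq:edge} therefore give, as before,
\[
 4L\le\frac{\nu^2-\|N\|^2}{\nu+\tau},\qquad \nu\le U.
\]
If $\nu=0$, then $L\le0$ and we are done. Otherwise, use $N+P=4A$ and $\|P\|\le\tau$. The triangle inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
 \beta(\nu+\tau)^2=\|N+P\|^2\le(\|N\|+\tau)^2
 \le(\nu+\tau)\Bigl(\frac{\|N\|^2}{\nu}+\tau\Bigr).
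\end{equation}
This rearranges to $\nu^2-\|N\|^2\le(1-\beta)\nu(\nu+\tau)$. Hence $4L\le(1-\beta)\nu\le(1-\beta)U$.
\end{proof}

\begin{remark}[What the proof gives in addition]
The proof of Theorem~\ref{thm:main} uses $d$ only to bound $\rank N$. That rank is the dimension $d'\le d$ of the span of the differences $c_i-c_j$ over edges of positive weight. When $d'\ge1$, the equality in~\eqref{eq:edge} therefore gives
\[
 f(S)\ge U-\frac14\Bigl(1-\frac1{d'}\Bigr)\sum_{ij\in H}w_{ij}(x_i+x_j-2Y_{ij}).
\]
The sum is the lifted cut value, which is at most $U$.
\end{remark}

\section{The matching family}\label{sec:gap}
Neither factor can be increased. We verify this on Rezazadeh's examples by a count that avoids classifying their independent sets.

\begin{theorem}[{Rezazadeh~\cite[Theorem~5.1]{Rez26}}]
For each $m\ge1$, some rationally represented matroid of rank $2m$, on the vertices of $m$ disjoint unit-weight four-cycles, has $\OPT=3m+1$ and lifted optimum $4m$. One optimal lifted point has $d=m$ and $\beta=1/m$.
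\end{theorem}
\begin{proof}
The ground set is the union of the pairs $K_j=\{e_j,e_j+\one\}\subset\Q^{2m}$ for $1\le j\le2m$. Here $e_j$ is a coordinate vector, $\one$ is the all-ones vector, and independence is linear independence. Cycle $l$ joins both elements of $K_{2l-1}$ to both elements of $K_{2l}$.

A set of $k$ vertices of one cycle covers at most $k+1$ edges, unless it is one of the pairs, in which case it covers $k+2$. All pairs have the same difference $\one$, so an independent set $S$ contains at most one pair. Thus $f(S)\le|S|+m+1\le3m+1$.

Let $s_l\in\R^V$ equal $1$ on $K_{2l-1}$, $-1$ on $K_{2l}$, and $0$ elsewhere. Take every $x_v=1/2$ and $C=\frac14\sum_ls_ls_l^\top$. This matrix is positive semidefinite, with diagonal $1/4$ and rank $m$. The conditional points are $x\pm s_l/2$. Consider the sets made of $K_{2l-1}$ and one element from each pair outside cycle $l$. Such a set has $2m$ elements. It spans $\one$, then every $e_j$ with $j\ne2l$, and then $e_{2l}$, so it is a basis. These bases average to $x+s_l/2$. By symmetry and convexity, $x-s_l/2$ and $x$ also lie in $B(M)$. Hence $Y=xx^\top+C$ satisfies~\eqref{eq:lift}.

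Every edge has $Y_{ij}=0$, so $U=4m$. This is optimal, because the last constraint in~\eqref{eq:lift} forces $x_i+x_j-Y_{ij}\le1$ at any feasible point. Finally, Theorem~\ref{thm:effective} gives $3m+1\ge\OPT\ge(3+\beta)m\ge3m+1$. Equality holds throughout.
\end{proof}

\section{Conclusion}
The covariance-rank bound follows from one averaging identity and one edge inequality. Polarization supplies the factor $1/4$, and the comparison of trace with Frobenius norm supplies $1-1/d$. A rescaling and Cauchy--Schwarz give the effective-rank form.

As in~\cite{Rez26}, the guarantee concerns a supplied feasible point. We give no method for finding optimal points of low rank, and no improvement on the worst-case ratio $3/4$.

\appendix
\section{Exchange rounding}\label{app:round}
This appendix proves Lemma~\ref{lem:round} from two classical facts about matroids.
\begin{enumerate}
\item \emph{Symmetric exchange}~\cite{Bru69}; see also~\cite[Theorem~2.1]{CVZ09}. For bases $B,B'$ and $i\in B\setminus B'$, there is $j\in B'\setminus B$ such that $B-i+j$ and $B'-j+i$ are both bases.
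\item \emph{Decomposition}~\cite[Chapter~6]{GLS93}; see also~\cite{Cun84}. Given an independence oracle, a rational point of $B(M)$ can be written as a rational convex combination of at most $n+1$ basis indicators in deterministic polynomial time.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $z$ as a convex combination of basis indicators with positive coefficients, merging terms whenever their bases agree. Suppose two terms $\lambda\one_B$ and $\mu\one_{B'}$ remain. Choose $i$ and $j$ by symmetric exchange. Replacing $B$ by $B-i+j$ moves the point to $z-\lambda(e_i-e_j)$. Replacing $B'$ by $B'-j+i$ moves it to $z+\mu(e_i-e_j)$.

The coefficient of $s^2$ in $F(z+s(e_i-e_j))$ is $w_{ij}$ if $ij\in H$ and zero otherwise. This function of $s$ is therefore convex, so one of the two moves does not decrease $F$. Make that move. It reduces $|B\setminus B'|$ by one, and after at most $n$ such moves the two terms merge. Repeating the process leaves a single basis $S$ with $f(S)\ge F(z)$.

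For rational input, start from the decomposition in fact~2. There are at most $n^2$ moves, each found with at most $2n$ oracle calls. All coefficients and coordinates that occur are sums of the initial coefficients, so the arithmetic has polynomial cost.
\end{proof}

\end{document}
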